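# An Elementary Proof of Tight Error Bounds for a Single-period Unit Commitment Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Fang, Lu and Xing gave an $\mathcal O(n\log n)$ approximation algorithm for single-period unit commitment with $n$ generators, nondecreasing convex quadratic costs, set-up costs and no minimum output levels. Its absolute error is at most the largest set-up cost, its relative error is at most the ratio of the largest to the smallest positive set-up cost, and both bounds are tight for that algorithm. This paper proves these statements, for the same algorithm, from the shape of one parabola per generator. No convex relaxation, conjugate function, strong duality theorem or extreme-point argument is needed. Changing the last step of the algorithm also gives a relative error of at most 1 in $\mathcal O(n\log n)$ time. Running times count arithmetic operations, comparisons and square roots.

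**Keywords:** unit commitment problem, approximation algorithm, error bound, set-up cost, break-even price

## 1 Introduction

Unit commitment (UC) asks which generators of a power system should run, and at what output, to meet a demand at least cost. Its single-period form is the NP-hard problem

$$
\begin{aligned}
\min\quad & F(x)=\sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\quad & \sum_{i=1}^n x_i=d,\qquad 0\le x_i\le u_i,\quad i=1,\dots,n,
\end{aligned}\tag{1.1}
$$

where $f_i(0)=0$, and on $(0,u_i]$ the cost $f_i$ agrees with

$$q_i(z)=a_iz^2+b_iz+c_i.$$

Here $u_i>0$ and $a_i,b_i,c_i\ge0$, and $c_i$ is the set-up cost. We take $0<d\le\sum_i u_i$, since for $d=0$ the only feasible point is $0$. The optimal value $f^*$ is attained because $F$ is lower semicontinuous. For an approximate solution $\tilde x$, put

$$A_E=F(\tilde x)-f^*,\qquad R_E=A_E/f^*\quad(\text{if }f^*>0).$$

When some set-up cost is positive, $c_{\min}$ and $c_{\max}$ denote the smallest and largest positive ones. An arithmetic operation, a comparison or a square root takes unit time.

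Gao, Fang, Lu and Xing [7, Theorems 7 and 8] designed an $\mathcal O(n\log n)$ algorithm, called AA, and established the tight bounds $A_E\le c_{\max}$ and $R_E\le c_{\max}/c_{\min}$ for it. Earlier approaches to estimates of this kind include (i) explicit convexification, (ii) extreme-point arguments and (iii) direct use of a multiplier.

Explicit convexification is the approach of [7]. The generators are divided into four classes, and the biconjugates of their costs and the subdifferentials of the conjugates are computed. The relaxation is solved by strong duality and two theorems quoted from Lu et al. [10]. Four more theorems then examine the gap case by case.

Extreme-point arguments apply to general separable problems. Aubin and Ekeland [1] bounded the duality gap using the Shapley–Folkman lemma, and Udell and Boyd [12] gave a sharper, constructive bound. For (1.1), the latter yields a solution within $c_{\max}$ of the optimum. Its proof uses convex envelopes, strong duality and the extreme points of the relaxed optimal set, and it leaves the running time and relative error of AA to be treated separately. Regev et al. [11] count fractional variables in a richer UC model, but their bound involves the full operating cost of a generator.

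Direct use of a multiplier goes back to Everett [4]. He observed that a point which nearly minimizes a Lagrangian is nearly optimal for the resources it uses, with no convexity required. This principle supplies neither the multiplier nor the size of the error.

We follow the third approach and obtain both from two identities, (2.3), which hold for every generator. They allow the output of AA to be compared directly with an optimal solution of (1.1). The relaxed problem and the four classes disappear, and one summation replaces the case analysis of the gap. The proofs rely on no cited result.

The contribution is this shorter analysis. The algorithm, its breakpoints and the use of its last step to control $R_E$ are due to [7], which builds on [10]. Our tightness example is a linear variant of the one in [7]. Supply curves like those below appear in [6], breakpoint search is classical [8], and greedy filling with one split item is Dantzig's knapsack rule [3].

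Section 2 studies the response of a generator to a price and finds a price that clears the demand. Section 3 states AA and proves the main theorem. Section 4 gives a refinement that the main theorem does not use, and Section 5 concludes.

## 2 Break-even Price and Supply Function

For each generator define

$$
t_i=\max\{z\in[0,u_i]\mid a_iz^2\le c_i\},\qquad \theta_i=a_it_i+b_i+c_i/t_i.\tag{2.1}
$$

If $t_i=0$, then $c_i=0$ and we read $c_i/t_i$ as $0$. We call $\theta_i$ the *break-even price*. The *supply* at price $\lambda$ is

$$
s_i(\lambda)=\begin{cases}0,&\lambda<\theta_i,\\ \min\{u_i,\ (\lambda-b_i)/(2a_i)\},&\lambda\ge\theta_i,\end{cases}\tag{2.2}
$$

where the minimum means $u_i$ if $a_i=0$. Then

$$
q_i(t_i)=\theta_it_i\qquad\text{and}\qquad s_i(\theta_i)=t_i.\tag{2.3}
$$

The first identity is immediate from (2.1). For the second, the definition of $t_i$ gives $c_i/t_i\ge a_it_i$, that is, $\theta_i-b_i\ge2a_it_i$. If $t_i=u_i$, this gives $s_i(\theta_i)=u_i$. If $t_i<u_i$, then $a_i>0$ and equality holds, so again $s_i(\theta_i)=t_i$.

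**Lemma 1.** *For every generator $i$:*

*(i) The function $f_i(z)-\theta_iz$ is nonnegative on $[0,u_i]$, at most $c_i$ on $[0,t_i]$, and zero at $0$ and $t_i$.*

*(ii) For every $\lambda$, the point $s_i(\lambda)$ minimizes $f_i(z)-\lambda z$ over $[0,u_i]$.*

**Proof:** Drop the index $i$. If $\lambda\ge\theta$, then $\lambda\ge b$, and the sign of the derivative $2az+b-\lambda$ shows that

$$
q(z)-\lambda z\ \text{ is nonincreasing on }[0,s(\lambda)]\text{ and nondecreasing on }[s(\lambda),u].\tag{2.4}
$$

(i) By (2.3) and (2.4), $q(z)-\theta z$ falls from $c$ to $0$ on $[0,t]$ and is nonnegative afterwards. Replacing $q$ by $f$ only resets the value at $z=0$ to $0$.

(ii) If $\lambda<\theta$, then $f(z)-\lambda z\ge0$ by (i), so $0$ is a minimizer. If $\lambda\ge\theta$, write $s=s(\lambda)$. Since $f\le q$, (2.4) gives

$$f(s)-\lambda s\le q(z)-\lambda z\qquad\text{for all }z\in[0,u].$$

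For $z>0$ the right side is $f(z)-\lambda z$. Taking $z=t$ gives $f(s)-\lambda s\le(\theta-\lambda)t\le0$, which settles the comparison with the point $0$. □

**Lemma 2.** *A price $\lambda$ satisfying*

$$
0\le d-\sum_{\theta_i<\lambda}s_i(\lambda)\le\sum_{\theta_i=\lambda}t_i\tag{2.5}
$$

*exists. It can be found by sorting $2n$ numbers and doing $\mathcal O(n)$ further work.*

**Proof:** Each $s_i$ is right-continuous and piecewise affine, with breakpoints $\theta_i$ and $\max\{\theta_i,2a_iu_i+b_i\}$. By (2.3), its only possible jump is at $\theta_i$ and has size $t_i$. With $S=\sum_i s_i$, condition (2.5) therefore reads $S(\lambda-)\le d\le S(\lambda)$.

The function $S$ is $0$ before the first breakpoint and equals $\sum_i u_i\ge d$ at the last. Scan the breakpoints in increasing order, updating the slope and intercept of $S$, up to the first breakpoint $p$ with $S(p)\ge d$. If $S(p-)\le d$, take $\lambda=p$. Otherwise there is a preceding breakpoint $p'$, with $S(p')<d<S(p-)$, and we solve the linear equation $S(\lambda)=d$ on $(p',p)$. □

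## 3 Approximation Algorithm

The next theorem contains the whole gap analysis.

**Theorem 1.** *Let $\lambda\in\mathbb R$, and let $x$ be feasible for (1.1), with $x_i=s_i(\lambda)$ when $\theta_i\ne\lambda$ and $x_i\in[0,t_i]$ when $\theta_i=\lambda$. Then*

$$
F(x)-f^*\le\sum_{i\in P}c_i,\qquad\text{where }P=\{i\mid\theta_i=\lambda,\ 0<x_i<t_i\}.
$$

**Proof:** Let $x^*$ be optimal. Since $x$ and $x^*$ have the same total output,

$$
F(x)-f^*=\sum_{i=1}^n\Big[\big(f_i(x_i)-\lambda x_i\big)-\big(f_i(x_i^*)-\lambda x_i^*\big)\Big].
$$

A term with $\theta_i\ne\lambda$ is at most $0$ by Lemma 1(ii). By Lemma 1(i), a term with $\theta_i=\lambda$ is at most $c_i$ if $i\in P$, and at most $0$ otherwise. □

It is thus enough to meet the demand with at most one positive set-up cost in $P$. This is what AA does.

**Approximation Algorithm (AA), restated from [7]:**

**Step 1:** Find $\lambda$ satisfying (2.5). Set $x_i=s_i(\lambda)$ if $\theta_i<\lambda$, and $x_i=0$ otherwise. Let $r=d-\sum_i x_i$.

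**Step 2:** Visit the generators with $\theta_i=\lambda$ and $c_i>0$ in order of nonincreasing $t_i$. As long as $t_i\le r$, set $x_i=t_i$ and subtract $t_i$ from $r$. Stop at the first generator $k$ with $t_k>r$, if there is one.

**Step 3:** Let $\Delta$ be the sum of $t_i$ over the generators with $\theta_i=\lambda$ and $c_i=0$. If $0<r\le\Delta$, set $x_i=rt_i/\Delta$ for these generators. If $r>\Delta$, set $x_k=r$.

**Step 4:** If the generators with $c_i=0$ have total capacity at least $d$, run Steps 1–3 on them alone to obtain $x'$, with all other outputs zero. Return $\tilde x=x'$ if $x'$ exists and is cheaper than $x$. Otherwise return $\tilde x=x$.

**Remark 1.** This is the algorithm of [7] with its branches merged. Our $\theta_i$ is their $\lambda_i^1$, and the sets in their (2.12)–(2.14) equal $\{s_i(\lambda)\}$ for $\lambda\ne\theta_i$ and $[0,t_i]$ for $\lambda=\theta_i$. Hence (2.5) is their condition (2.11), which their Step 2 solves. Our analysis allows any solution of it. The case $r\le\Delta$ covers their Steps 3–5, and $r>\Delta$ is their Step 6, with $k=i_{\bar p}$. Our Step 4 is their Step 7. They skip it when $r\le\Delta$, which changes nothing, because $x$ is then optimal by Theorem 1.

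**Theorem 2.** *AA returns a feasible solution of (1.1) in $\mathcal O(n\log n)$ time.*

**Proof:** By (2.5), $r$ starts nonnegative, and Step 2 keeps it so. If Step 2 finds no $k$, then (2.5) gives $r\le\Delta$. So Step 3 is well defined, and it places the remaining demand without giving any generator $i$ more than $t_i$. Steps 1–3 consist of two sorts and $\mathcal O(n)$ other work, and they are run at most twice. □

We can now prove the main theorem of [7].

**Theorem 3.** *Suppose that some $c_i$ is positive. The solution returned by AA satisfies*

$$A_E\le c_{\max}.\tag{3.1}$$

*If $f^*=0$, then $A_E=0$. If $f^*>0$, then*

$$R_E\le c_{\max}/c_{\min}.\tag{3.2}$$

*Both bounds are tight for AA: for any prescribed $0<c_{\min}\le c_{\max}$, there are instances on which the two errors come arbitrarily close to them.*

**Proof:** The point $x$ of Steps 1–3 satisfies the hypotheses of Theorem 1, and $k$ is the only generator with positive set-up cost that can lie in $P$. Hence

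$$F(x)\le f^*+\max_i c_i\tag{3.3}$$

on every instance of (1.1), including those in which all $c_i$ vanish. Step 4 cannot increase the cost, so (3.1) follows.

If $f^*\ge c_{\min}$, dividing (3.1) by $f^*$ gives (3.2). If $f^*<c_{\min}$, an optimal solution uses only generators with $c_i=0$. Then $x'$ exists, and (3.3) applied to these generators gives $F(x')\le f^*$. So $A_E=0$ in this case, which includes $f^*=0$.

For tightness, fix $0<\alpha\le\beta$ and $0<\epsilon<1$. Take $d=1+\epsilon$ and three generators of capacity $1$, with

$$q_1(z)=\alpha,\qquad q_2(z)=\beta,\qquad q_3(z)=2\beta z.$$

Thus $c_{\min}=\alpha$ and $c_{\max}=\beta$. All $t_i$ equal $1$, and the break-even prices are $\alpha$, $\beta$ and $2\beta$. Therefore $\lambda=\beta$, and Steps 1–3 switch on exactly generators 1 and 2. Step 4 finds no $x'$ because $u_3<d$, so $F(\tilde x)=\alpha+\beta$.

Every feasible point uses generator 1 or 2, and $(1,0,\epsilon)$ is feasible. Hence $\alpha\le f^*\le\alpha+2\beta\epsilon$. As $\epsilon\to0$, we get $A_E\to\beta$ and $R_E\to\beta/\alpha$. □

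**Remark 2.** When $r>\Delta$, a variant in [7] gives all of $r$ to the generator that can absorb it at the least extra cost. This takes $\mathcal O(n)$ time and $k$ is a candidate, so the running time and both bounds persist. They also stay tight. In the example, replace generator 3 by two copies of capacity $\epsilon/2$. Then $k$ is the only candidate, and the estimates of $f^*$ are unchanged.

## 4 A Refinement of the Last Step

Step 4 discards the generators whose set-up cost exceeds $0$. Trying other thresholds removes the ratio $c_{\max}/c_{\min}$ from the guarantee. Searching over such a threshold is a standard device, see [9]. The factor 2 obtained below is also familiar. It is known for linear costs with fixed charges [2], and Fielbaum et al. [5] obtain $2+\epsilon$, and note an approximation scheme, for nondecreasing costs with integer outputs. Here it follows from (3.3) within the same running time bound.

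**Theorem 4.** *A feasible solution of (1.1) with $A_E\le\min\{\max_i c_i,\ f^*\}$ can be found in $\mathcal O(n\log n)$ time. In particular, $R_E\le1$ when $f^*>0$.*

**Proof:** Let $C_1<\dots<C_m$ be the distinct values of the $c_i$. Let $U_j$ be the cost obtained by Steps 1–3 on the generators with $c_i\le C_j$, with $U_j=+\infty$ if they cannot meet the demand. Call $j$ *good* if $U_j\le2C_j$, and *bad* otherwise. Declare $0$ bad and $m+1$ good.

Bisection, keeping a bad lower end and a good upper end, finds a bad $j$ with $j+1$ good in $\mathcal O(\log n)$ runs. This requires no monotonicity. Also make the run for $C_m$, and return the cheapest solution seen. All sorting can be done once, after which each run takes $\mathcal O(n)$ time. By (3.3), the run for $C_m$ ensures $A_E\le\max_i c_i$.

Let $C_l$ be the largest set-up cost among the generators running in a fixed optimal solution, so that $C_l\le f^*$. If $l>j$, then

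$$U_{j+1}\le2C_{j+1}\le2C_l\le2f^*.$$

If $l\le j$, the problem restricted to $c_i\le C_j$ still has optimal value $f^*$. Since $j$ is bad, (3.3) gives $2C_j<U_j\le f^*+C_j$. Thus $C_j<f^*$ and $U_j<2f^*$. In both cases $A_E\le f^*$. □

## 5 Conclusions

The running time, the two error bounds and their tightness in [7] can all be proved without convexifying the problem. At the price chosen by AA, every generator but at most one produces a most profitable output, and the exception falls short by at most its set-up cost. Summing over the generators gives the absolute bound. Applying that bound to subsets of the generators gives both the relative bound of [7] and the bound $R_E\le1$ for the refined algorithm.

The argument needs a single demand constraint and the freedom to run a generator at any output up to its capacity. It does not cover minimum output levels or multi-period problems.

## Reference

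[1] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Mathematics of Operations Research*, **1** (1976), 225–245.

[2] T. Carnes and D. B. Shmoys, Primal-dual schema for capacitated covering problems, *Mathematical Programming*, **153** (2015), 289–308.

[3] G. B. Dantzig, Discrete-variable extremum problems, *Operations Research*, **5** (1957), 266–288.

[4] H. Everett III, Generalized Lagrange multiplier method for solving problems of optimum allocation of resources, *Operations Research*, **11** (1963), 399–417.

[5] A. Fielbaum, I. Morales and J. Verschae, A water-filling primal-dual algorithm for approximating non-linear covering problems, arXiv:1912.12151, 2019.

[6] F. D. Galiana, A. L. Motto and F. Bouffard, Reconciling social welfare, agent profits, and consumer payments in electricity pools, *IEEE Transactions on Power Systems*, **18** (2003), 452–459.

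[7] R. Gao, S.-C. Fang, C. Lu and W. Xing, A polynomial-time algorithm with tight error bounds for single-period unit commitment problem, *Optimization Online*, preprint 7454, November 2019.

[8] R. Helgason, J. Kennington and H. Lall, A polynomially bounded algorithm for a singly constrained quadratic program, *Mathematical Programming*, **18** (1980), 338–343.

[9] J. K. Lenstra, D. B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, *Mathematical Programming*, **46** (1990), 259–271.

[10] C. Lu, Z. Deng, S.-C. Fang, Q. Jin and W. Xing, Fast computation of global solutions to the single-period unit commitment problem for electricity market applications, working paper, 2019.

[11] S. Regev, E. J. R. Brody, C. Foltz, E. Tsybina and S. Peleš, Fast relax-and-round unit commitment with economic horizons, arXiv:2603.15934, 2026.

[12] M. Udell and S. Boyd, Bounding duality gap for separable problems with linear constraints, *Computational Optimization and Applications*, **64** (2016), 355–378.
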